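# The Refutation Dimension: A Necessary and Sufficient Condition for Provable Generalization in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Which classes of value functions permit sample-efficient reinforcement learning, if all we know is that the class contains $Q^\star$? Bilinear Classes and related frameworks give sufficient conditions. This paper gives a condition that is also necessary. We define the *refutation dimension* $d$ of a finite class $\mathcal H$ and prove that the minimax number of episodes lies between order $d$ and order $dH^3\ln|\mathcal H|/\epsilon^2$, with $d$ taken at scales comparable to $\epsilon$. No assumption on the dynamics and no Bellman completeness is needed.

When rewards may take either sign, two consequences can be stated without the dimension. Unknown dynamics cost only a factor $\mathrm{poly}(H,1/\epsilon)\ln|\mathcal H|$ more than known dynamics. Also, every class contains a subclass that is about as hard as the whole class, and on which trying the hypotheses one at a time is nearly optimal.

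We further characterize learning with a simulator, and give one framework containing Bilinear Classes, deterministic linear $Q^\star$ and $Q^\star$ state-action aggregation. Finally, we show that with a constant number of actions, the linearity of $Q^\star$ can be dropped from the linear $Q^\star/V^\star$ model.

## 1 Introduction

In binary classification, one number attached to a hypothesis class decides whether the class can be learned. Reinforcement learning (RL) with value function approximation has lacked such a theorem. A learner is given a class $\mathcal H$ of action-value functions, and is promised that it contains the function $Q^\star$ of an unknown MDP. For which $\mathcal H$ can a good policy be found from few episodes?

The known answer is a list of cases. Linear $Q^\star$ is exponentially hard (Weisz et al., 2021a). It becomes easy if $V^\star$ is also linear (Du et al., 2021), if the system is deterministic (Wen and Van Roy, 2013), or if the features are the indicators of a partition (Dong et al., 2019). Du et al. (2021) introduced Bilinear Classes in search of a common explanation, in the spirit of VC theory. Their condition is sufficient but not necessary, and they ask for a framework that also covers the last two models.

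The decision-estimation coefficient (DEC) of Foster et al. (2021, 2023a) does come with lower bounds. Its upper bound, however, pays for estimating the *model*, a cost that $\mathcal H$ does not control. Model-free variants pay only $\ln|\mathcal H|$, but have no matching lower bound for a fixed MDP. Liu et al. (2025b) describe the resulting gap as largely unsolved.

| Framework | Upper bound pays for | General lower bound holds against |
|---|---|---|
| Bellman rank, Bilinear Classes, Bellman eluder dimension | $\ln\lvert\mathcal H\rvert$ | none |
| DEC | log of the number of models | a fixed MDP |
| Optimistic DEC, Dig-DEC | $\ln\lvert\mathcal H\rvert$ | none for value classes |
| Hybrid DEC, fuzzy DEC | $\ln\lvert\mathcal H\rvert$ | environments that need not be a fixed MDP |
| **Refutation dimension (this work)** | $\ln\lvert\mathcal H\rvert$ | **a fixed MDP** |

*Table 1: Complexity measures applied to RL with a realizable value class.*

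**Our Contributions.** We close this gap up to polynomial factors in $H$ and $1/\epsilon$. For every finite class, the minimax number of episodes satisfies
$$\frac{\mathrm{rdim}_{4\epsilon}(\mathcal H)-4}{8}\ \le\ N(\mathcal H,\epsilon)\ \le\ \Big\lceil 16\big(1+\mathrm{rdim}_{\epsilon/4}(\mathcal H)\big)\frac{H^3\ln|\mathcal H|}{\epsilon^2}\Big\rceil$$
(Theorem 5.1). The upper bound is attained by an explicit dynamic program, Bet-VI, and survives adversarial, history-dependent dynamics. We also obtain the following.

- *Knowing the dynamics hardly helps.* With signed rewards, revealing the entire transition kernel saves at most a factor $O(H^3\epsilon^{-2}\ln|\mathcal H|)$, up to a constant change in accuracy (Theorem 5.3(a)).
- *A needle in a haystack is the only obstruction.* In the same setting, every class has an almost equally hard subclass on which exhaustive search is almost optimal (Theorem 5.3(b)). These subclasses play the role that shattered sets play in VC theory.
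- *New models.* With a constant number of actions, linear $V^\star$ and an *arbitrary* realizable class for $Q^\star$ suffice for online RL. Earlier algorithms for linear $V^\star$ without linear $Q^\star$ use a simulator. We also identify a combinatorial condition that generalizes state-action aggregation.
- *One framework.* An extension of our condition contains finite-dimensional Bilinear Classes and both models that they leave out (Section 6).
- *Simulators.* Variants of the dimension characterize learning with resets and with a generative model (Theorem 6.2).

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines the dimension and bounds it in examples. Section 5 contains the algorithm, the main theorems and their proofs. Section 6 gives the extensions and Section 7 concludes. The appendices hold the simulator proof and two auxiliary lemmas.

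## 2 Related Work: Frameworks and Models

**Relations Among Frameworks.** Bellman rank (Jiang et al., 2017), Bilinear Classes (Du et al., 2021) and Bellman eluder dimension (Jin et al., 2021) constrain average Bellman errors in the true MDP. Our definition has the offset form of the DEC. It is closest to the optimistic DEC of Foster et al. (2023b), which builds on Zhang (2022), and we borrow their optimistic exponential weights. They handle squared Bellman residuals under Bellman completeness, which we do not assume.

The closest work is by Appel and Kosoy (2025), Chen and Rakhlin (2025) and Liu et al. (2025a). They treat a hypothesis as a set of environments within which an adversary moves, and pay only the logarithm of the number of sets. Appel and Kosoy use Hellinger distances to convex sets and an estimator based on betting. For $H=1$, our minimization step is essentially their estimator. The lower bounds in this line of work use mixtures of environments, or arbitrary elements of convex sets of trajectory laws. A mixture of MDPs is in general not an MDP, so these bounds do not cover the standard problem.

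Our new step is to solve the underlying game one state at a time, as in robust dynamic programming (Iyengar, 2005). This shows that a hardest reference environment is Markov, which makes the two bounds meet. The one-step duality we use is known from hypothesis testing (Goldenshluger et al., 2015).

**Reinforcement Learning Models.** TensorPlan (Weisz et al., 2021b) plans under linear $V^\star$ with $(dH/\epsilon)^{O(A)}$ simulator calls for $A$ actions. Polynomial dependence on $A$ is impossible there (Weisz et al., 2022). We reuse its idea of multiplying residuals over actions. Wang et al. (2021) separate online RL from RL with a generative model, and Mhammedi et al. (2024) give sufficient conditions for learning with resets.

## 3 Setting

The state space $\mathcal S$, the action space $\mathcal A$ and the reward set $\{0,1\}\subseteq\mathcal R\subset[0,1]$ are finite but arbitrarily large. Let $A=|\mathcal A|$ and $[H]=\{0,\dots,H-1\}$. A *triple* is $z=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$, and an *outcome* is $o=(r,s')\in\mathcal O=\mathcal R\times\mathcal S$.

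An MDP $M$ assigns a distribution $M(z)\in\triangle(\mathcal O)$ to each triple. Episodes start at a fixed state $s_0$. Policies may be randomized and history-dependent. We write $V^\pi_M$ for the expected return of $\pi$ and $V^\star_M$ for its maximum.

**Notation.** For $P,P'\in\triangle(\mathcal O)$, let
$$\beta(P,P')=\sum_o\sqrt{P(o)P'(o)},\qquad D(P,P')=1-\beta(P,P')^2 .$$
Thus $D$ is the squared Hellinger distance up to a constant. We use the standard inequalities
$$\mathrm{TV}(P,P')^2\le D(P,P')\le\|\sqrt P-\sqrt{P'}\|_2^2\le 2D(P,P'). \tag{1}$$
They imply $D(P,P'')\le4D(P,P')+4D(P',P'')$.

If $x_f$ is indexed by hypotheses and $\mu$ is a distribution on hypotheses, then $x_\mu=\sum_f\mu(f)x_f$. The letter $C$ denotes absolute constants.

## 4 The Refutation Dimension

**Hypothesis Classes.** A *hypothesis* $f$ consists of a value $v_f\in[0,H]$ and, for each triple, a nonempty closed convex set $\mathcal C_f(z)\subseteq\triangle(\mathcal O)$. An MDP $M$ *realizes* $f$ if $M(z)\in\mathcal C_f(z)$ for all $z$. We require that $V^\star_M=v_f$ for every such $M$. There are three main examples.

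1. *Value-based hypotheses.* Given functions $Q_{h,f}$ with values in $[0,H-h]$, put $V_{h,f}(s)=\max_aQ_{h,f}(s,a)$, $V_{H,f}=0$ and $v_f=V_{0,f}(s_0)$. Write $Q_f(z)=Q_{h,f}(s,a)$ and let $\pi_f$ be a greedy policy. Define
$$\delta_f(z,o)=Q_f(z)-r-V_{h+1,f}(s'),\qquad \mathcal E_f(z,P)=\mathbb E_{o\sim P}\,\delta_f(z,o),$$
and $\mathcal C_f(z)=\{P:\mathcal E_f(z,P)=0\}$. Then $M$ realizes $f$ exactly when $Q^\star_M=Q_f$. Functions that no MDP realizes are discarded.
2. *Noiseless value-based hypotheses.* Here $\mathcal C_f(z)$ consists of the distributions supported on $\{o:\delta_f(z,o)=0\}$. A deterministic MDP with $Q^\star=Q_f$ realizes this hypothesis.
3. *Model-based hypotheses.* Here each $\mathcal C_f(z)$ is a single point.

Throughout, $\mathcal H$ is a finite class of at least two hypotheses. Its *sample complexity* $N(\mathcal H,\epsilon)$ is the least $n$ for which some learner, after $n$ episodes, outputs $\hat\pi$ with $\mathbb E[V_M^\star-V_M^{\hat\pi}]\le\epsilon$ in every MDP $M$ that realizes a member of $\mathcal H$.

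### 4.1 Warmup: Refuting One Hypothesis, and Refuting Many

For any functions $U_h:\mathcal S\to\mathbb R$ with $U_H=0$, telescoping gives
$$U_0(s_0)-V_M^\pi=\mathbb E^{M,\pi}\sum_{h}\big[U_h(s_h)-r_h-U_{h+1}(s_{h+1})\big]. \tag{2}$$
In particular, $v_f-V_M^{\pi_f}$ is the expected sum of the Bellman residuals $\mathcal E_f$ along $\pi_f$. So a hypothesis that promises too much is refuted by its own policy.

Efficient learning needs one policy that refutes many hypotheses together. Consider $K$ arms, where hypothesis $i$ gives arm $i$ mean $3/4$ and the other arms mean $1/4$. In the bandit whose means all equal $1/4$, every hypothesis promises too much, but each pull tests only one of them. This bandit realizes no hypothesis, and yet it explains why the class is hard. Our definition therefore ranges over all MDPs.

### 4.2 The Refutation Dimension

Define
$$D_f(z,P)=\min_{P'\in\mathcal C_f(z)}D(P,P'),\qquad I_f(M,\pi)=\mathbb E^{M,\pi}\sum_hD_f\big(z_h,M(z_h)\big).$$

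**Definition 4.1 (Refutation dimension).** $\mathrm{rdim}_\epsilon(\mathcal H)$ is the least $d\ge0$ such that, for every $\mu\in\triangle(\mathcal H)$ and every MDP $M$, some policy $\pi$ satisfies
$$v_\mu-V_M^\pi\ \le\ \epsilon+\frac{dH^2}{\epsilon}\,I_\mu(M,\pi). \tag{3}$$

In words, some policy either earns what the hypotheses promise on average, or exposes their errors. The policy may depend on $M$, so verifying (3) involves no learning. Finding the best $\pi$ is a planning problem in $M$ with a reward bonus. Hence a deterministic Markov policy suffices, and the set of valid $d$ is closed.

For value-based classes there is a more familiar form. Let
$$B_f(M,\pi)=\mathbb E^{M,\pi}\sum_h\mathcal E_f\big(z_h,M(z_h)\big)^2,$$
and define $\mathrm{bdim}_\epsilon(\mathcal H)$ by (3) with $B_\mu$ in place of $I_\mu$.

**Definition 4.2 (Free class).** A value-based class is *free* if $\frac14\le Q_{h,f}(s,a)-V_{h+1,f}(s')\le\frac34$ for all $f,h,s,a,s'$.

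Freeness is a normalization of signed rewards. Take any class with values in $[0,1]$, and allow rewards in $[-2,2]$. The change of units $r\mapsto(r+2)/4$, $Q_h\mapsto Q_h/4+(H-h)/2$ makes it free. In a free class every transition kernel is compatible with every hypothesis, just as every input distribution is compatible with every concept in PAC learning.

**Lemma 4.1.** *For a value-based class, $\mathcal E_f^2\le H^2D_f$. Hence $\mathrm{rdim}_\epsilon\le d$ whenever, for all $\mu$ and $M$, some $\pi$ satisfies*
$$v_\mu-V_M^\pi\le\epsilon+\frac d\epsilon B_\mu(M,\pi). \tag{4}$$
*For a free class, $\frac3{16}\mathrm{bdim}_\epsilon\le\mathrm{rdim}_\epsilon\le\frac94\mathrm{bdim}_\epsilon$.*

*Proof.* The function $\delta_f(z,\cdot)$ has mean zero under every $P'\in\mathcal C_f(z)$. Its range has length at most $H$, and at most $3/2$ for a free class. By (1), $\mathcal E_f^2\le H^2D_f$, and for a free class $\mathcal E_f^2\le\frac94D_f$. This proves both upper bounds on $\mathrm{rdim}_\epsilon$.

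Now let the class be free. Given $M$, replace each reward by a Bernoulli variable with the same mean $\bar r(z)$, independent of the next state. This changes no Bellman residual and no value of a Markov policy. Let $M_f$ have the same transitions, and independent Bernoulli rewards with means
$$r_f(z)=\bar r(z)+\mathcal E_f(z,M(z))\in[1/4,3/4].$$
Then $M_f$ realizes $f$. By (1),
$$D(M(z),M_f(z))\le\Big(\frac1{r_f(z)}+\frac1{1-r_f(z)}\Big)\mathcal E_f(z,M(z))^2\le\frac{16}3\,\mathcal E_f(z,M(z))^2. \tag{5}$$
So $I_\mu\le\frac{16}3B_\mu$ in the modified MDP, which gives the lower bound. ∎

### 4.3 Examples

Here $\epsilon\le1/2$. In each proof we fix $\mu$ and $M$, and abbreviate $\mathcal E_f(z)=\mathcal E_f(z,M(z))$. We use the following fact (Lemma B.1). If the matrix $e(f,g)$ has rank at most $k$ and $f,g\sim\mu$ are independent, then
$$\mathbb E|e(f,f)|\le\sqrt{k\,\mathbb E\,e(f,g)^2}. \tag{6}$$

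#### 4.3.1 Linear $Q^\star/V^\star$

**Lemma 4.2.** *If all $Q_{h,f}$ are linear in features $\phi(s,a)\in\mathbb R^d$ and all $V_{h,f}$ are linear in features $\psi(s)\in\mathbb R^d$, then $\mathrm{rdim}_\epsilon\le dH$.*

*Proof.* The matrix $e_h(f,g)=\mathbb E^{M,\pi_f}\mathcal E_g(z_h)$ has rank at most $2d+1$. Let $\pi$ draw $f\sim\mu$ and follow $\pi_f$. By (2), (6) and Cauchy–Schwarz,
$$v_\mu-V^\pi_M\le\sqrt{(2d+1)H\,B_\mu(M,\pi)}\le\epsilon+\frac{dH}\epsilon B_\mu(M,\pi).\qquad∎$$

#### 4.3.2 Arbitrary $Q^\star$, Linear $V^\star$ (new model)

Suppose that $Q^\star$ lies in an arbitrary finite class and that $V^\star$ is linear in known features. We may delete every hypothesis whose state values are not linear. Some class for $Q^\star$ or for the optimal policy is needed online, because $V^\star$ does not say which action to take at a new state.

**Lemma 4.3.** *If $V_{h,f}(s)=\langle\theta_{h,f},\psi(s)\rangle$ with $\psi(s)\in\mathbb R^d$ for all $h,f,s$, then*
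$$\mathrm{rdim}_\epsilon\le A\binom{2d+A}{A}\Big(\frac{H^2}\epsilon\Big)^{2A}.$$

*Proof.* If $v_\mu\le V_M^\star+\epsilon$, an optimal policy satisfies (3). Assume otherwise, and define
$$\Delta_g(h,s,a)=\frac1H\Big(V_{h,g}(s)-\mathbb E_{M(h,s,a)}\big[r+V_{h+1,g}(s')\big]\Big)\in[-1,1].$$
Let $\sigma_f$ be the policy that minimizes $\Delta_f(h,s,\cdot)$, and let $u_f(h,s)=\max\{0,\min_a\Delta_f(h,s,a)\}$. By (2),
$$v_f-V_M^\star\le H\sum_h\mathbb E^{M,\sigma_f}u_f(h,s_h).$$
So some step $h$ has $\mathbb E_{f\sim\mu}\mathbb E^{M,\sigma_f}u_f(h,s_h)\ge\epsilon/H^2$. For this $h$, put
$$e(f,g)=\mathbb E^{M,\sigma_f}\Big[\mathbf 1\{u_f(h,s_h)>0\}\prod_{a}\Delta_g(h,s_h,a)\Big].$$
Each row is a polynomial of degree at most $A$ in $(\theta_{h,g},\theta_{h+1,g})$, so the rank is at most $k=\binom{2d+A}A$. When $g=f$, the integrand is at least $u_f^A$. Jensen's inequality then gives $\mathbb E\,e(f,f)\ge(\epsilon/H^2)^A$.

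The factor with $a=\pi_g(h,s)$ equals $\mathcal E_g(h,s,a)/H$, and the other factors are at most one in absolute value. By Lemma 4.1, the squared product is at most $\sum_aD_g((h,s,a),M(h,s,a))$.

Let $\pi$ draw $f\sim\mu$, follow $\sigma_f$ before step $h$, and then act uniformly. Then $\mathbb E\,e(f,g)^2\le A\,I_\mu(M,\pi)$, so (6) gives
$$I_\mu(M,\pi)\ge\frac{(\epsilon/H^2)^{2A}}{kA}.$$
With the stated bound as the dimension, the right side of (3) exceeds $H$. ∎

#### 4.3.3 Short Descents (new model) and $Q^\star$ State-Action Aggregation

**Definition 4.3.** An *$\eta$-descent* in a value-based class is a sequence $(z_1,f_1),\dots,(z_m,f_m)$ with $Q_{f_j}(z_i)\le Q_{f_i}(z_i)-\eta$ for all $j>i$.

In $Q^\star$ state-action aggregation, each $Q_{h,f}$ is constant on each of $d$ known cells of $\mathcal S\times\mathcal A$. A descent can use a given step and cell at most $1+H/\eta$ times. Its length is therefore at most $dH(1+H/\eta)$.

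**Lemma 4.4.** *Let $\eta=\epsilon/(3H)$. If every $\eta$-descent has length at most $m$, then $\mathrm{rdim}_\epsilon\le3mH^2/\epsilon$.*

*Proof.* Let $\alpha=\epsilon/(3Hm)$ and start with $\mathcal G=\mathcal H$. The *top slice* at $z$ is
$$\{f\in\mathcal G:Q_f(z)>\max_{g\in\mathcal G}Q_g(z)-\eta\}.$$
While some top slice has $\mu$-mass below $\alpha$, delete it from $\mathcal G$. The triples used, paired with their maximizers, form an $\eta$-descent. So the deleted mass is at most $m\alpha=\epsilon/(3H)$.

For the final $\mathcal G$, let $\bar Q=\max_{f\in\mathcal G}Q_f$ and $\bar V_h=\max_{f\in\mathcal G}V_{h,f}$, and let $\pi$ be greedy for $\bar Q$. Then $v_\mu\le\bar V_0(s_0)+\epsilon/3$.

Put $b(z)=\bar Q(z)-\mathbb E_{M(z)}[r+\bar V_{h+1}(s')]$. Every $f$ in the top slice at $z$ has $\mathcal E_f(z)\ge b(z)-\eta$, and the slice has mass at least $\alpha$. Hence $b(z)\le\eta+(\mathbb E_{f\sim\mu}\mathcal E_f(z)^2/\alpha)^{1/2}$. By (2),
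$$v_\mu-V^\pi_M\le\frac{2\epsilon}3+\sqrt{\frac{HB_\mu(M,\pi)}\alpha}\le\epsilon+\frac{3H}{4\alpha\epsilon}B_\mu(M,\pi).$$
This is (4) with constant $9mH^2/(4\epsilon)$. ∎

#### 4.3.4 Deterministic Linear $Q^\star$

The next proof adapts the argument of Wen and Van Roy (2013).

**Lemma 4.5.** *For noiseless hypotheses with $Q_{h,f}=\langle w_{h,f},\phi\rangle$ and $\phi(s,a)\in\mathbb R^d$, we have $\mathrm{rdim}_\epsilon\le dH$.*

*Proof.* By Cauchy–Schwarz, $D_f(z,P)=P(\delta_f(z,o)\ne0)$. Let $\alpha=\epsilon/(dH^2)$ and start with $\mathcal G=\mathcal H$. Call $z$ *disputed* if $Q_f(z)$ is not constant on $\mathcal G$.

While there are a disputed $z$ and a number $c$ with $\mu\{f\in\mathcal G:Q_f(z)\neq c\}<\alpha$, delete these $f$. Each deletion lowers the dimension of the affine hull of the remaining parameters in $\mathbb R^{dH}$. So the deleted mass is at most $dH\alpha=\epsilon/H$.

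Let $\pi$ take a disputed action when there is one, and a common greedy action otherwise. Consider any trajectory, with return $R$.

- Suppose it contains a disputed triple. At the last one, $V_{h+1,f}(s_{h+1})$ is constant on $\mathcal G$, so $\delta_f\ne0$ on a set of mass at least $\alpha$.
- Otherwise all $f\in\mathcal G$ have the same $v_f$ and the same errors $\delta_f$. Either one of these errors is nonzero, on mass $\mu(\mathcal G)\ge\alpha$, or $R=v_f\ge v_\mu-\epsilon$.

In all cases $v_\mu-R\le\epsilon+\frac H\alpha\sum_h\mu\{f:\delta_f(z_h,o_h)\ne0\}$. Taking expectations gives (3) with constant $dH$. ∎

## 5 The Algorithm and Theory

A *bet* for $f$ at $z$ is a function $L:\mathcal O\to(0,\infty)$ with $\mathbb E_{P'}[1/L]\le1$ for every $P'\in\mathcal C_f(z)$. The bets for $f$ at $z$ form a convex set.

The algorithm reweights hypotheses by their bets, so a true hypothesis cannot systematically lose weight. It chooses the policy and the bets together. On *every* trajectory, either the return is high or the hypotheses lose weight on average.

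> **Algorithm 1: Bet-VI**
>
> **Input:** $\epsilon,\gamma>0$. Set $\Gamma=H\gamma$ and let $\mu_0$ be uniform on $\mathcal H$.
>
> **For** $t=0,\dots,T-1$, writing $\mu=\mu_t$:
>
> 1. Set $W_H=0$. For $h=H-1,\dots,0$ and $z=(h,s,a)$, compute
> $$W_h(s,a)=\min_{P\in\triangle(\mathcal O)}\big\{\mathbb E_P[r+W_{h+1}(s')]+\gamma D_\mu(z,P)\big\},\qquad W_h(s)=\max_aW_h(s,a). \tag{7}$$
> 2. For each $z$, choose bets $L_f(z,\cdot)$, $f\in\mathcal H$, such that for all $o=(r,s')$,
> $$r+W_{h+1}(s')+\gamma\big(1-L_\mu(z,o)\big)\ge W_h(s,a)-\frac\epsilon{2H}. \tag{8}$$
> 3. Run the policy $\pi_t$ that is greedy for $W$. Observe $(z_h,o_h)_{h\in[H]}$ and the return $R_t$.
> 4. Put $\Lambda_{t,f}=\prod_hL_f(z_h,o_h)^{1/H}$ and update
> $$\mu_{t+1}(f)\propto\mu_t(f)\,e^{v_f/(2\Gamma)}\sqrt{\Lambda_{t,f}}. \tag{9}$$
>
> **Return** $\pi_t$ for a uniformly random $t$.

Lemma 5.1 below shows that the bets in step 2 exist.

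### 5.1 Main Theory: Characterizing Generalization

**Theorem 5.1 (Characterization).** *For every finite hypothesis class $\mathcal H$ and every $\epsilon>0$,*
$$\mathrm{rdim}_{4\epsilon}(\mathcal H)\le8N(\mathcal H,\epsilon)+4,\qquad N(\mathcal H,4\epsilon)\le\Big\lceil\max\{1,\mathrm{rdim}_\epsilon(\mathcal H)\}\,\frac{H^3\ln|\mathcal H|}{\epsilon^2}\Big\rceil .$$

So the sample complexity is polynomial in $H$, $1/\epsilon$, $\ln|\mathcal H|$ and any further parameters if and only if the refutation dimension is. The upper bound follows from a stronger statement.

**Theorem 5.2 (Regret).** *Let $d\ge\max\{1,\mathrm{rdim}_\epsilon(\mathcal H)\}$ and $\gamma=dH^2/\epsilon$. Suppose there is $f^\star\in\mathcal H$ such that the law of each outcome $o_h$, given the entire past, lies in $\mathcal C_{f^\star}(z_h)$. With probability at least $1-\delta$, for all $T$, Bet-VI satisfies*
$$\sum_{t<T}(v_{f^\star}-R_t)\le2\epsilon T+\frac{dH^2}\epsilon\Big(2H\ln|\mathcal H|+\ln\frac1\delta\Big).$$
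*The same bound holds in expectation without the term $\ln(1/\delta)$.*

Let $N_{\rm known}$ be the sample complexity when the learner is given all next-state distributions in advance, so that only the rewards are unknown.

**Theorem 5.3 (Sources of hardness).** *Let $\mathcal H$ be free and $\epsilon\in(0,1]$.*

*(a) We have*
$$N(\mathcal H,16\epsilon)\le\Big\lceil\big(6N_{\rm known}(\mathcal H,\epsilon)+3\big)\frac{H^3\ln|\mathcal H|}{\epsilon^2}\Big\rceil.$$

*(b) There is a subclass $\mathcal G\subseteq\mathcal H$ such that $n=1+N_{\rm known}(\mathcal G,\epsilon)$ satisfies*
$$|\mathcal G|\le Cn\,\frac{H^4}{\epsilon^2}\ln\frac{2nHA}\epsilon,\qquad N(\mathcal H,32\epsilon)\le Cn\,\frac{H^3\ln|\mathcal H|}{\epsilon^2}.$$

Any class $\mathcal G$ can be learned by running each of its greedy policies $O(H^2\epsilon^{-2}\ln(2|\mathcal G|))$ times. The first inequality in (b) says that this exhaustive search is nearly optimal on $\mathcal G$, even with known dynamics. The second says that $\mathcal G$ accounts for nearly all the difficulty of $\mathcal H$. Neither bound involves $|\mathcal S|$.

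**Remark 5.1.** Both ends of Theorem 5.1 occur. For the $K$-armed class of Section 4.1 and small constant $\epsilon$, the dimension and the sample complexity are both of order $K$. Two-action contextual bandits with all means in $\{1/2\pm C\epsilon\}$ and one good action per context have bounded dimension, but need order $\ln|\mathcal H|/\epsilon^2$ samples.

### 5.2 Proof of Theorem 5.2 and of the Upper Bound in Theorem 5.1

We use Sion's (1958) minimax theorem: for a continuous convex-concave function on a product of two convex sets, one of them compact, the infimum and supremum can be exchanged.

**Lemma 5.1 (Existence of bets).** *Fix $z$, $\mu$, $\gamma>0$ and $u:\mathcal O\to\mathbb R$. If $w<\min_P\{\mathbb E_Pu+\gamma D_\mu(z,P)\}$, then there are bets $(L_f)$ at $z$ with $u(o)+\gamma(1-L_\mu(o))\ge w$ for every $o$.*

*Proof.* We first show that
$$D_f(z,P)=\sup\{1-\mathbb E_PL:\ L\text{ is a bet for }f\text{ at }z\}. \tag{10}$$
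Minimizing coordinate by coordinate gives
$$\inf_{L>0}\{\mathbb E_PL+\mathbb E_{P'}[1/L]\}=2\beta(P,P').$$
The objective is convex in $L$ and linear in $P'$. Let $m(L)=\max_{P'\in\mathcal C_f(z)}\mathbb E_{P'}[1/L]$ and $\beta^\star=\max_{P'\in\mathcal C_f(z)}\beta(P,P')$. The minimax theorem gives $\inf_L\{\mathbb E_PL+m(L)\}=2\beta^\star$.

Optimizing over positive multiples of $L$ turns this into $\inf_Lm(L)\,\mathbb E_PL=(\beta^\star)^2$. The function $m(L)L$ is always a bet, and every bet has $m(L)\le1$. So the infimum of $\mathbb E_PL$ over bets is $(\beta^\star)^2$, which is (10).

By (10) and a second application of the minimax theorem,
$$\min_P\{\mathbb E_Pu+\gamma D_\mu(z,P)\}=\min_P\sup_{(L_f)}\mathbb E_P[u+\gamma(1-L_\mu)]=\sup_{(L_f)}\min_o\,\big[u(o)+\gamma(1-L_\mu(o))\big].\qquad∎$$

The next lemma passes from a condition on known MDPs to a guarantee for arbitrary outcomes.

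**Lemma 5.2 (Earn or refute).** *If $\gamma\ge\mathrm{rdim}_\epsilon(\mathcal H)H^2/\epsilon$, then in every round and for every sequence of outcomes,*
$$v_{\mu_t}-R_t\le\tfrac32\epsilon+\Gamma(1-\Lambda_{t,\mu_t}).$$

*Proof.* Write $\mu=\mu_t$. Let $\bar M(z)$ be a minimizer in (7). These distributions form an MDP $\bar M$, and (7) is the Bellman optimality equation of $\bar M$ with the reward bonus $\gamma D_\mu(z,\bar M(z))$. By Definition 4.1,
$$W_0(s_0)=\max_\pi\{V_{\bar M}^\pi+\gamma I_\mu(\bar M,\pi)\}\ge v_\mu-\epsilon .$$
Since $\pi_t$ is greedy, (8) telescopes along the observed trajectory to
$$R_t+\gamma\sum_h\big(1-L_\mu(z_h,o_h)\big)\ge W_0(s_0)-\epsilon/2 .$$
Finally, $\Lambda_{t,f}\le\frac1H\sum_hL_f(z_h,o_h)$ by the AM–GM inequality. ∎

**Lemma 5.3 (Aggregation).** *For any $\Gamma>0$ and any positive numbers $\Lambda_{t,f}$, the update (9), started from the uniform distribution, satisfies for every $f$*
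$$\sum_{t<T}\big[v_f-v_{\mu_t}+\Gamma(1-\Lambda_{t,\mu_t})\big]\le2\Gamma\ln|\mathcal H|+\frac{TH^2}{8\Gamma}-\Gamma\sum_{t<T}\ln\Lambda_{t,f}.$$

*Proof.* Let $Z_t$ be the normalizer in (9). By Cauchy–Schwarz, $Z_t^2\le\Lambda_{t,\mu_t}\,\mathbb E_{g\sim\mu_t}e^{v_g/\Gamma}$. Hoeffding's lemma and $\ln x\le x-1$ give
$$2\Gamma\ln Z_t\le v_{\mu_t}+\frac{H^2}{8\Gamma}+\Gamma(\Lambda_{t,\mu_t}-1).$$
Since $\mu_T(f)\le1$, we also have
$$\sum_t(v_f+\Gamma\ln\Lambda_{t,f})\le2\Gamma\ln|\mathcal H|+\sum_t2\Gamma\ln Z_t.$$
Combining the two displays proves the claim. ∎

*Proof of Theorem 5.2.* Let $X_T$ be the product of $1/L_{f^\star}(z_h,o_h)$ over all steps of the first $T$ episodes. By the definition of a bet, $X_T$ is a nonnegative supermartingale with $X_0=1$. Since $H^2/(8\Gamma)\le\epsilon/8$, Lemmas 5.2 and 5.3 give
$$\sum_{t<T}(v_{f^\star}-R_t)\le2\epsilon T+2H\gamma\ln|\mathcal H|+\gamma\ln X_T .$$
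Ville's inequality gives $\Pr(\sup_TX_T\ge1/\delta)\le\delta$, and Jensen's inequality gives $\mathbb E\ln X_T\le0$. ∎

For the upper bound in Theorem 5.1, take $d=\max\{1,\mathrm{rdim}_\epsilon\}$ and $T=\lceil dH^3\ln|\mathcal H|/\epsilon^2\rceil$. In a fixed MDP, the expected suboptimality of the output equals the expected average regret, which is at most $4\epsilon$.

### 5.3 Proof of the Lower Bound in Theorem 5.1

Fix an MDP $M$. For each $f$, fix an MDP $M_f$ that realizes $f$, and a function $\rho_f(z)\ge D(M(z),M_f(z))$. Put $J_f(\pi)=\mathbb E^{M,\pi}\sum_h\rho_f(z_h)$.

**Lemma 5.4 (Change of measure).** *Consider a learner that draws a bounded number of outcomes at adaptively chosen triples, and whose output $\hat\pi$ has expected suboptimality at most $\epsilon_0$ in every $M_f$. Run it in $M$, and let $q_f$ be the expected sum of $\rho_f$ over the triples it samples. Then for every $\mu$, with expectations taken in this run,*
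$$v_\mu-\mathbb EV_M^{\hat\pi}\le2\epsilon_0+4Hq_\mu+H\sqrt{8\,\mathbb EJ_\mu(\hat\pi)} .$$

*Proof.* The loss $\ell=v_f-V^{\hat\pi}_{M_f}$ lies in $[0,H]$, because $v_f=V^\star_{M_f}$. Lemma B.2(a), applied to the whole interaction, gives $\mathbb E\ell\le2\epsilon_0+4Hq_f$. Lemma B.2(b), applied to one episode, gives $V^\pi_{M_f}-V^\pi_M\le H\sqrt{8J_f(\pi)}$ for every $\pi$. Add the two bounds, and average over $\hat\pi$ and $f\sim\mu$ using Jensen's inequality. ∎

**Lemma 5.5.** *Suppose a learner that uses $n$ episodes has expected suboptimality at most $\epsilon/4$ in every $M_f$. Let $\gamma=(8n+4)H^2/\epsilon$. Then for every $\mu$, some policy satisfies $v_\mu-V_M^\pi\le\epsilon+\gamma J_\mu(\pi)$.*

*Proof.* Suppose that $v_\mu-V_M^\pi>\epsilon+\gamma J_\mu(\pi)$ for all $\pi$. Then $J_\mu(\pi)\le H/\gamma$ for all $\pi$. Given the past, the learner follows some policy in each episode, so $q_\mu\le nH/\gamma$.

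Let $p=\mathbb EJ_\mu(\hat\pi)$. Lemma 5.4 and $H\sqrt{8p}\le\gamma p+2H^2/\gamma$ give
$$\epsilon+\gamma p<v_\mu-\mathbb EV_M^{\hat\pi}\le\frac\epsilon2+\frac{(4n+2)H^2}\gamma+\gamma p=\epsilon+\gamma p,$$
a contradiction. ∎

To finish, let $M_f(z)$ be a point of $\mathcal C_f(z)$ nearest to $M(z)$, and let $\rho_f(z)=D_f(z,M(z))$. Then $M_f$ is an MDP that realizes $f$, and $J_f(\pi)=I_f(M,\pi)$. Since $M$ was arbitrary, Lemma 5.5 gives $\mathrm{rdim}_\epsilon\le8N(\mathcal H,\epsilon/4)+4$. This completes the proof of Theorem 5.1. ∎

### 5.4 Proof of Theorem 5.3

**Part (a).** As in the proof of Lemma 4.1, it suffices to consider MDPs $M$ with independent Bernoulli rewards. The MDPs $M_f$ built there have the same transitions as $M$. A learner who is given the transitions therefore receives the same input in all of them. By (5), Lemma 5.5 applies with $\rho_f=\frac{16}3\mathcal E_f^2$. So every free class satisfies
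$$\mathrm{bdim}_{4\epsilon}\le\tfrac{16}3\big(8N_{\rm known}(\epsilon)+4\big). \tag{11}$$
Lemma 4.1 gives $\mathrm{rdim}_{4\epsilon}\le96N_{\rm known}(\epsilon)+48$. Now apply the upper bound of Theorem 5.1 at scale $4\epsilon$.

**Part (b).** Let $\alpha=4\epsilon$ and $d=\frac12\mathrm{bdim}_{2\alpha}(\mathcal H)$. By Theorem 5.1 and Lemma 4.1,
$$N(\mathcal H,32\epsilon)\le C(1+d)H^3\epsilon^{-2}\ln|\mathcal H|. \tag{12}$$
If $d<1$, any singleton $\mathcal G$ works. Otherwise, put $\gamma=dH^2/(2\alpha)$. There are $\mu$ and an MDP $M$ with independent Bernoulli rewards such that
$$\max_\pi\{V_M^\pi+\gamma B_\mu(M,\pi)\}<v_\mu-2\alpha .$$
We subsample first the transitions and then the hypotheses.

*Step 1: few reachable states.* Let $U_h$ be the optimal value function of $M$ with the bonus $\gamma\,\mathbb E_{f\sim\mu}\mathcal E_f^2$. Let $m=\lceil\gamma H/(8\alpha)\rceil$. At each triple $z$, replace the next-state distribution by the empirical distribution of $m$ independent draws, and call the resulting outcome law $M'(z)$.

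By freeness, the range of $V_{h+1,f}$ has length at most $1/2$, so its variance is at most $1/16$. Hence the expectation of
$$\mathbb E_{M'(z)}[r+U_{h+1}(s')]+\gamma\,\mathbb E_{f\sim\mu}\mathcal E_f(z,M'(z))^2$$
exceeds the same expression for $M(z)$ by at most $\gamma/(16m)\le\alpha/(2H)$. At each $z$, fix draws that do no worse than this expectation. Backward induction gives
$$\max_\pi\{V_{M'}^\pi+\gamma B_\mu(M',\pi)\}<v_\mu-\tfrac32\alpha .$$
At most $K=H(Am)^H$ triples are reachable in $M'$.

*Step 2: few hypotheses.* Let $\iota=\ln(8K)>2$ and $k=\lceil2\gamma H\iota/\alpha\rceil=\lceil dH^3\iota/\alpha^2\rceil$. Let $\nu$ be the empirical distribution of $k$ independent draws from $\mu$.

For $X\in[0,1]$ we have $\mathbb Ee^X\le e^{2\mathbb EX}$. So the average of $k$ independent copies exceeds $2\mathbb EX+\iota/k$ with probability at most $e^{-\iota}$. Apply this to $\mathcal E_f(z,M'(z))^2\in[0,1]$ at each reachable triple. With probability at least $7/8$,
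$$B_\nu(M',\pi)\le2B_\mu(M',\pi)+H\iota/k\quad\text{for all }\pi .$$
Freeness also gives $v_f\in[H/4,3H/4]$. By Chebyshev's inequality, $v_\nu\ge v_\mu-\alpha/4$ except with probability at most $H^2/(k\alpha^2)\le1/2$.

Fix $\nu$ for which both events hold, and let $\mathcal G$ be its support. Since $\gamma H\iota/(2k)\le\alpha/4$,
$$\max_\pi\Big\{V_{M'}^\pi+\frac\gamma2B_\nu(M',\pi)\Big\}<v_\nu-\alpha .$$
Thus $\mathrm{bdim}_\alpha(\mathcal G)\ge d/4$, and (11) gives $d\le Cn$. Substituting this into (12) and into $|\mathcal G|\le k$ proves both inequalities. ∎

### 5.5 Corollaries for Particular Models

Theorem 5.1 and Lemmas 4.2–4.5 give the following bounds.

**Corollary 5.1 (Arbitrary $Q^\star$, linear $V^\star$).** *Suppose $Q^\star$ lies in a finite class $\mathcal H$ and $V^\star$ is linear in known $d$-dimensional features. For $\epsilon\le1/2$, Bet-VI has expected suboptimality at most $\epsilon$ after $(dH/\epsilon)^{O(A)}\ln|\mathcal H|$ online episodes.*

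**Corollary 5.2.** *For $\epsilon\le1/2$, Bet-VI has expected suboptimality at most $\epsilon$ after*

- *$O(dH^4\epsilon^{-2}\ln|\mathcal H|)$ episodes for linear $Q^\star/V^\star$ and for deterministic linear $Q^\star$;*
- *$O(mH^5\epsilon^{-3}\ln|\mathcal H|)$ episodes if all $\epsilon/(12H)$-descents have length at most $m$. For $Q^\star$ state-action aggregation, $m=O(dH^3/\epsilon)$.*

For the previously studied models, we claim no improvement over specialized algorithms.

**Remark 5.2 (Infinite classes and misspecification).** The proof of Theorem 5.2 does not use the requirement $V_M^\star=v_f$. If $Q^\star$ is only within $\zeta$ of some $Q_f$ in sup norm, use the sets $\mathcal C_f(z)=\{P:|\mathcal E_f(z,P)|\le2\zeta\}$. They satisfy $H^2D_f\ge(|\mathcal E_f|-2\zeta)_+^2$.

Then (4) with constant $d$ implies (3) with constant $2d$, up to an additive $8dH\zeta^2/\epsilon$. So under (4), $\ln|\mathcal H|$ can be replaced by the log covering number at scale $\epsilon/\sqrt{8dH}$. In the proof of Lemma 4.4 the additive loss is only $2H\zeta$, whatever $m$ is. Classes with short descents therefore amplify errors only by a factor $O(H)$.

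## 6 Extended Refutable Classes

Some assumptions, such as low Bellman rank, tie together the transitions at different states and are not described by sets $\mathcal C_f(z)$. Other settings give the learner a simulator. To cover both, we turn the conclusion of Lemma 5.2 into a definition.

**Definition 6.1 (Refutable class).** Consider a family of MDPs, each with a hypothesis $f^\star\in\mathcal H$ such that $v_{f^\star}=V^\star_M$. The family is *$(\Gamma,\epsilon)$-refutable at cost $n$* if the following holds for each $\mu$. Some procedure uses at most $n$ samples and outputs a policy $\hat\pi$ and positive numbers $(\Lambda_f)$, taking finitely many values, such that in every MDP of the family
$$\mathbb E\ln\Lambda_{f^\star}\ge0,\qquad v_\mu-\mathbb EV_M^{\hat\pi}\le\epsilon+\Gamma\,\mathbb E[1-\Lambda_\mu].$$

We may always increase $\Gamma$ to $\Gamma'$ by replacing $\Lambda$ with $1+(\Gamma/\Gamma')(\Lambda-1)$, since the logarithm is concave. By Lemma 5.2, the MDPs realizing a class of refutation dimension at most $d$ are $(dH^3/\epsilon,\frac32\epsilon)$-refutable at the cost of one episode.

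**Theorem 6.1.** *If a family is $(\Gamma,\epsilon)$-refutable at cost $n$, then $n\lceil4\max\{\Gamma,H^2/\epsilon\}\ln|\mathcal H|/\epsilon\rceil$ samples suffice for expected suboptimality at most $2\epsilon$.*

*Proof.* We may assume $\Gamma\ge H^2/\epsilon$. Run the procedure for $T=\lceil4\Gamma\ln|\mathcal H|/\epsilon\rceil$ rounds with the update (9), and output the policy of a uniformly random round. Taking expectations in Lemma 5.3 bounds its suboptimality by $\epsilon+\epsilon/2+\epsilon/8$. ∎

### 6.1 Bilinear Classes

A $d$-dimensional Bilinear Class (Du et al., 2021) provides known discrepancy functions $\ell_f$, and matrices $e_h(f,g)$ of rank at most $d$ with $e_h(f,f^\star)=0$. They satisfy
$$v_f-V_M^{\pi_f}\le\sum_h|e_h(f,f)|,\qquad|\mathbb E\,\ell_f(x,g)|=|e_h(f,g)| .$$
Here $x$ is the transition at step $h$, obtained by following $\pi_f$ and then a known estimation policy. The next argument follows ideas of Foster et al. (2023b) and Liu et al. (2025b).

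**Lemma 6.1 (Bilinear Class ⟹ Refutable).** *If $|\ell_f|\le b$ with $b\ge1$, and $\epsilon\le1$, then the class is $(d^2H^4b^4/(2\epsilon^3),\epsilon)$-refutable at the cost of two episodes.*

*Proof.* Draw $f\sim\mu$ and a uniform step $h$, and collect two independent transitions $x,x'$ as above. Let $\lambda=\epsilon^2/(dH^2b^2)$. Output $\pi_f$ and
$$\Lambda_g=\exp\big(-\lambda\,\ell_f(x,g)\,\ell_f(x',g)/b^2\big).$$
Then $\mathbb E\ln\Lambda_{f^\star}=0$.

Let $S=\sum_h\mathbb E_{f,g\sim\mu}e_h(f,g)^2$. Since $1-e^{-y}\ge y-y^2$ for $|y|\le1$, we have $\mathbb E[1-\Lambda_\mu]\ge\lambda S/(Hb^2)-\lambda^2$. By (6),
$$v_\mu-\mathbb EV_M^{\pi_f}\le\sqrt{dHS}\le\frac\epsilon2+\frac{dHS}{2\epsilon}\le\epsilon+\frac\epsilon{2\lambda^2}\,\mathbb E[1-\Lambda_\mu].\qquad∎$$

Together with Lemmas 4.4 and 4.5, this places Bilinear Classes, $Q^\star$ state-action aggregation and deterministic linear $Q^\star$ in one framework, as Du et al. asked.

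### 6.2 Learning with a Simulator

A *generative model* returns a sample of $M(z)$ at any triple. A *local simulator* does so only if $(h,s)=(0,s_0)$, or if $s$ was returned by an earlier query at step $h-1$. Let $N_{\rm gen}$ and $N_{\rm loc}$ be the corresponding minimax numbers of queries.

Call $(\mu,M)$ *$\epsilon$-deceptive* if $v_\mu>V^\star_M+\epsilon$. Define
$$\kappa^{\rm gen}_\epsilon=\inf_{\epsilon\text{-deceptive }(\mu,M)}\ \max_zD_\mu(z,M(z)).$$
Define $\kappa_\epsilon^{\rm loc}$ in the same way, with the maximum restricted to triples reachable in $M$. Both equal one if no deceptive pair exists.

**Theorem 6.2.** *For every finite hypothesis class, $\epsilon\in(0,1]$ and $\bullet\in\{\mathrm{gen},\mathrm{loc}\}$,*
$$\frac1{\kappa^\bullet_{4\epsilon}}\le\max\Big\{\frac{8H^3}{\epsilon^2},\ \frac{4H\,N_\bullet(\epsilon)}\epsilon\Big\},\qquad N_\bullet(3\epsilon)\le\frac{CH^4\ln|\mathcal H|}{\epsilon^2(\kappa_\epsilon^\bullet)^3}.$$

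The proof is in Appendix A. The three access models thus differ only in where a deceptive MDP must look consistent with $\mu$. Online, it must do so on average along every policy. With resets, it must do so at every reachable triple. With a generative model, it must do so everywhere.

## 7 Conclusion

The refutation dimension determines which hypothesis classes can be learned under realizability, up to a factor $\mathrm{poly}(H,1/\epsilon)\ln|\mathcal H|$. With signed rewards, difficulty has two sources beyond the horizon and accuracy. One is the supervised learning cost, which is at most $\ln|\mathcal H|$. The other is a subclass that must be searched almost exhaustively.

The results have three limits. They are statistical, since Bet-VI enumerates states and hypotheses. The powers of $H$ are not optimized. Finally, for assumptions that couple different states, Definition 6.1 is shown only to be sufficient, and a characterization remains open.

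## References

- Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Dong, S., Van Roy, B. and Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W. and Wang, R. (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D., Golowich, N. and Han, Y. (2023a). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, D., Golowich, N., Qian, J., Rakhlin, A. and Sekhari, A. (2023b). Model-free reinforcement learning with the decision-estimation coefficient. *NeurIPS*.
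- Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Liu, H., Wei, C.-Y. and Zimmert, J. (2025a). Decision making in hybrid environments: A model aggregation approach. *COLT*.
- Liu, H., Wei, C.-Y. and Zimmert, J. (2025b). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
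- Mhammedi, Z., Foster, D. and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- Wang, Y., Wang, R. and Kakade, S. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.
- Weisz, G., Amortila, P. and Szepesvári, C. (2021a). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N. and Szepesvári, C. (2021b). On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.
- Weisz, G., Szepesvári, C. and György, A. (2022). TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.
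- Wen, Z. and Van Roy, B. (2013). Efficient exploration and value function generalization in deterministic systems. *NeurIPS*.
- Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*.

## A Proofs for Section 6

We prove Theorem 6.2.

**Lower bound.** Let $(\mu,M)$ be $4\epsilon$-deceptive, and let $\lambda$ be the relevant maximum of $D_\mu(z,M(z))$. Take $M_f$ to be the nearest MDPs, as at the end of Section 5.3. A local learner in $M$ queries only reachable triples. So in both models, a learner with $n$ queries has $q_\mu\le n\lambda$, and $J_\mu(\pi)\le H\lambda$ for every policy. Lemma 5.4 gives
$$4\epsilon<2\epsilon+4Hn\lambda+\sqrt{8H^3\lambda}.$$
One of the last two terms exceeds $\epsilon$, which proves the first inequality. In particular, $\kappa^\bullet_\epsilon>0$.

**Upper bound for a local simulator.** Fix $\mu$, and let $\kappa=\kappa_\epsilon^{\rm loc}$ and $\eta=\kappa/4$. We label states *hot* or *cold* by backward induction. At step $H$ all states are cold. For $z=(h,s,a)$, put
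$$G(z,P)=D_\mu(z,P)+P(s'\text{ is hot at step }h+1).$$
The state $s$ is hot at step $h$ if some action has $\min_PG(z,P)\ge\eta$. The labels depend only on $\mu$ and $\mathcal H$, so the learner knows them.

*Step 1: a hot state gives progress.* Let $z$ witness that the current state is hot, and let $m=\lceil4H/\eta\rceil$. Query $z$ exactly $m$ times. If a hot successor appears, move to it and repeat. Otherwise, draw one fresh outcome $o$ at $z$ and output $\Lambda''_f=L_f(o)$. The bets come from Lemma 5.1 and satisfy
$$\mathbf 1\{s'\text{ hot}\}+1-L_\mu(o)\ge\eta/2\quad\text{for all }o .$$

This routine stops by step $H-1$. Suppose that at some step a hot successor has probability $p$. The chance of stopping there and then drawing a hot successor is $p(1-p)^m\le1/m$. So the final outcome is hot with probability at most $H/m\le\eta/4$, and
$$\mathbb E[1-\Lambda''_\mu]\ge\eta/4 .$$
Because the last outcome is fresh, Jensen's inequality gives $\mathbb E\ln\Lambda''_{f^\star}\ge0$.

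*Step 2: planning among cold states.* Let $\gamma=H/\eta$. Set $W_h(s)=\gamma$ at hot states, and use (7) at cold states. We claim that $W_0(s_0)\ge v_\mu-\epsilon$. This is clear if $s_0$ is hot, so assume it is cold.

Let $\bar M$ consist of the minimizers in (7). Let $\tau$ be the first step at which the state is hot, with $\tau=H$ if there is none. Then
$$W_0(s_0)=\max_\pi\ \mathbb E^{\bar M,\pi}\sum_{h<\tau}\big[r_h+\gamma\,G(z_h,\bar M(z_h))\big]. \tag{13}$$

For each triple $z$ at a cold state, choose $P_z$ with $G(z,P_z)<\eta$, taking $P_z=\bar M(z)$ whenever possible. Let $M'(z)$ be $P_z$ conditioned on a cold successor, and define $M'$ arbitrarily at hot states. Since $D(M'(z),P_z)=P_z(\text{hot})$, the consequence of (1) gives
$$D_\mu(z,M'(z))\le4G(z,P_z)<\kappa.$$
Only cold states are reachable in $M'$. So $(\mu,M')$ is not $\epsilon$-deceptive, that is, $V^\star_{M'}\ge v_\mu-\epsilon$.

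At cold states we also have
$$\mathrm{TV}(\bar M(z),M'(z))\le G(z,\bar M(z))/\eta.$$
This is trivial when the right side is at least one. Otherwise $P_z=\bar M(z)$, and the left side equals $P_z(\text{hot})$.

Run an optimal policy of $M'$ in both $\bar M$ and $M'$, coupling each step maximally. The runs separate with probability at most $\eta^{-1}\mathbb E^{\bar M}\sum_{h<\tau}G(z_h,\bar M(z_h))$. If they do not separate, then $\tau=H$ and the returns agree. If they do, at most $H$ reward is lost. Since $\gamma=H/\eta$, the value in (13) is at least $V^\star_{M'}$. This proves the claim.

*Step 3: the procedure.* Follow the greedy policy $\hat\pi$ for $W$ until step $\tau$, with bets satisfying (8). Extend $\hat\pi$ arbitrarily to hot states. Put $\Lambda'_f=\prod_{h<\tau}L_f(z_h,o_h)^{1/H}$. As in Lemma 5.2,
$$v_\mu-\sum_{h<\tau}r_h\le\tfrac32\epsilon+H\gamma(1-\Lambda'_\mu)+\gamma\mathbf 1\{\tau<H\}.$$
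If $\tau<H$, run Step 1 to obtain $\Lambda''$. Otherwise set $\Lambda''=1$. Then $\gamma\Pr(\tau<H)\le(4\gamma/\eta)\,\mathbb E[1-\Lambda''_\mu]$.

Let $\Gamma=H\gamma+4\gamma/\eta$, and output $\hat\pi$ together with
$$\Lambda=\frac{H\gamma\Lambda'+(4\gamma/\eta)\Lambda''}{\Gamma}.$$
Concavity of the logarithm gives $\mathbb E\ln\Lambda_{f^\star}\ge0$. Rewards are nonnegative, so $V_M^{\hat\pi}\ge\mathbb E\sum_{h<\tau}r_h$. The family is therefore $(\Gamma,\frac32\epsilon)$-refutable, with $\Gamma=O(H^2/\kappa^2)$ and cost $O(H^2/\kappa)$. Theorem 6.1 gives the stated bound.

**Upper bound for a generative model.** Fix $\mu$ and let $\kappa=\kappa_\epsilon^{\rm gen}$. Suppose some triple has $\min_PD_\mu(z,P)\ge\kappa$. Lemma 5.1 gives bets with $1-L_\mu(o)\ge\kappa/2$ for all $o$. One query at $z$ then satisfies Definition 6.1 with $\Gamma=2H/\kappa$.

Otherwise, every triple has some $P$ with $D_\mu(z,P)<\kappa$. Repeat Step 2 with no hot states and $\eta=\kappa$. No conditioning is needed, and $D_\mu(z,M'(z))<\kappa$ at all triples. So $W_0(s_0)\ge v_\mu-\epsilon$ for $\gamma=H/\kappa$. One round of Bet-VI then satisfies Definition 6.1 with parameters $(H^2/\kappa,\frac32\epsilon)$ and $H$ queries.

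In both cases the family is $(2H^2/\kappa,\frac32\epsilon)$-refutable at cost $H$, and Theorem 6.1 applies. ∎

## B Auxiliary Lemmas

**Lemma B.1 (Decoupling; Russo and Van Roy, 2016).** *Inequality (6) holds.*

*Proof.* The matrix with entries $\mathrm{sign}(e(f,f))\sqrt{\mu(f)\mu(g)}\,e(f,g)$ has rank at most $k$. Its trace is therefore at most $\sqrt k$ times its Frobenius norm. ∎

The next lemma is a one-sided form of the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2021).

**Lemma B.2.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of the same adaptive procedure, which draws a bounded number of outcomes, in the MDPs $M$ and $M'$. Let $q=\mathbb E_{\mathbb P}\sum_iD(M(z_i),M'(z_i))$, where the $z_i$ are the sampled triples. Then:*

*(a) $\mathbb E_{\mathbb P}\ell\le2\,\mathbb E_{\mathbb P'}\ell+4Hq$ for every random variable $\ell\in[0,H]$;*

*(b) $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{8q}$.*

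*Proof.* Work under $\mathbb P$. Let $Y_i=\sqrt{M'(z_i)(o_i)/M(z_i)(o_i)}$ and $Z=\prod_iY_i$. Given the past, $Y_i$ has mean $\beta_i=\beta(M(z_i),M'(z_i))$ and second moment at most one. For $y\in[0,1]$,
$$\mathbb E\big[(1-yY_i)_+^2\mid\text{past}\big]\le1-2y\beta_i+y^2\le(1-y)_+^2+2(1-\beta_i^2).$$
The outer inequality also holds for $y>1$, because its left side is nonincreasing in $y$. Applying it to the partial products of $Z$ gives $\mathbb E_{\mathbb P}(1-Z)_+^2\le2q$.

For (a), multiply $1\le2Z^2+2(1-Z)_+^2$ by $\ell$, and use $\mathbb E_{\mathbb P}[\ell Z^2]\le\mathbb E_{\mathbb P'}\ell$. For (b),
$$\mathrm{TV}(\mathbb P,\mathbb P')=\mathbb E_{\mathbb P}(1-Z^2)_+\le2\,\mathbb E_{\mathbb P}(1-Z)_+\le2\sqrt{2q}.\qquad∎$$
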